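# Condensation at the Quadratic Scale: Exact Generalization of Neural Networks Regularized Toward Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge regression with the Neural Tangent Kernel (NTK) is the linearization of a nonconvex problem: fit the data while keeping the weights close to their random initial values. We solve the nonconvex problem itself, for single-hidden-layer networks in high dimensions. The global minimizer has a phase transition when the number of parameters $p$ equals an explicit multiple of $m^2$, where $m$ is the number of samples. Above the threshold it is the NTK predictor. Below it, a vanishing fraction of the neurons absorbs a positive fraction of the squared displacement and learns features that the kernel cannot. We determine the predictor, its test error and its training error throughout the transition, for arbitrary targets and for activations including ReLU and tanh. We also prove that gradient flow returns the NTK predictor on both sides, so the same threshold decides whether it finds the interpolant closest to its starting point.

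## 1. Introduction

Most exact results on the generalization of wide neural networks concern their linearizations. Adlam & Pennington (2020) computed the test error of regression with the finite-width NTK and proposed that overparameterization has two regimes, *abundant* ($m<p<m^2$) and *superabundant* ($p>m^2$). They observed that the ridge parameter corresponds to a penalty pulling the weights toward initialization. They left open how closely the network follows its linearization.

Their analysis also leaves the status of the quadratic scale unclear. The bump in their curves occurs when the width is close to $m$. This coincides with $p\asymp m^2$ only because their input dimension is proportional to $m$. With many more samples than input dimensions, kernel regression has reached its infinite-width error long before $p\asymp m^2$.

We show that the quadratic scale is intrinsic to the network. Without linearization, the minimizer of the same objective changes character at $p\asymp m^2$, however large the polynomial ratio between sample size and dimension. For example, let the teacher be a single ReLU unit with noisy labels, and let the student be a ReLU network whose second layer starts at zero. The interpolant closest to initialization then has

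$$E_{\rm test}=E_{\rm test}^{\rm NTK}\cdot\min\Big\{1,\frac{p}{m^2}\Big\}+o(1).\tag{1}$$

The improvement comes from a few neurons that travel a long way. We call this *condensation*.

### 1.1 Our Contributions

1. We find the asymptotic predictor, test error, training error and objective value of every near-global minimizer of the nonlinear problem, with or without exact interpolation (Theorem 1).
2. We locate the transition, including its constant, and show that additional width can only hurt at this scale (Corollary 1).
3. We obtain a closed form for ReLU teachers, with one transition per teacher neuron (Corollary 2).
4. We show that the cross-validation identity of Adlam & Pennington survives feature learning (Remark 1).
5. We give a necessary and sufficient width for gradient flow to reach an asymptotically closest interpolant (Theorem 2).

### 1.2 Related Work

Gradient descent on wide networks follows the NTK (Jacot et al., 2018; Chizat et al., 2019). With a penalty on the distance to initialization it performs kernel ridge regression (Hu et al., 2020); see Whittle et al. (2026) for a recent discussion of this penalty. At polynomial sample sizes, kernels and their finite-width versions learn a low-degree polynomial, and their high-degree part acts as a ridge (Ghorbani et al., 2021; Mei et al., 2022; Montanari & Zhong, 2022). Our treatment of the linear term follows these works. Oymak & Soltanolkotabi (2019) asked whether gradient descent takes the shortest path to interpolation, and proved this up to a multiplicative factor under conditions on the Jacobian.

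The closest work is Neumayer et al. (2024), which builds on Woodworth et al. (2020). For infinite width and a fixed dataset, they show that penalizing the distance to initialization interpolates between a variation norm and the NTK norm as the initialization scale varies. We treat finite networks with growing dimension and dataset, which makes it possible to compute the test error and exhibit a threshold.

The link between weight decay and $\ell_1$ penalties on neurons is due to Neyshabur et al. (2015). Its statistical benefits are studied by Barron (1993), Bach (2017) and Wei et al. (2019). Nichani et al. (2022) combine the NTK with a second-order term to learn low-degree plus sparse polynomials. Our limiting problem resembles the dense-plus-sparse estimator of Chernozhukov et al. (2017).

Specialization of a minority of neurons has been predicted for Bayesian networks by methods of statistical physics (Rubin et al., 2024; van Meegen & Sompolinsky, 2025). Rubin et al. (2025) estimate its cost by scaling arguments like those of Sec. 3. Exact asymptotics for wide networks that learn features are available for quadratic activations (Erba et al., 2025; Martin et al., 2026). We know of no earlier proof of an exact error curve joining feature learning to the NTK for general activations and targets.

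## 2. Preliminaries

### 2.1 Problem Setup and Notation

The inputs $x_1,\dots,x_m$ are independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. The labels are $y_i=f_*(x_i)+\varepsilon_i$, with independent $\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2)$, and $Y$ is the label vector. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the population $L^2$ inner product and norm. A subscript $m$ denotes the corresponding averages over the training set, and $|\cdot|$ is the Euclidean norm.

The network has width $n$ and $p=n(d+1)$ parameters $\theta_j=(a_j,w_j)$:

$$N_\theta(x)=\frac1{\sqrt n}\sum_{j=1}^n a_j\,\sigma\big(w_j\cdot x/\sqrt d\big).$$

The initial weights $\theta^0$ are independent, with $w_j^0\sim\mathcal N(0,I_d)$ and $a_j^0\sim\mathcal N(0,s^2)$, $s\ge0$. Put $N_0=N_{\theta^0}$. The predictor is $\hat y_\theta=N_\theta-(1-\nu)N_0$, so $\nu=0$ gives the centered network and $\nu=1$ the uncentered one. Its errors are $E_{\rm test}=\|f_*-\hat y_\theta\|^2$ and $E_{\rm train}=\|Y-\hat y_\theta\|_m^2$. We minimize

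$$\mathcal C(\theta)=\frac1m|\theta-\theta^0|^2+\frac1\gamma E_{\rm train}(\theta)\tag{2}$$

over all of $\mathbb R^p$. For $\gamma=0$, the last term is replaced by the constraint $E_{\rm train}=0$. Linearizing $\hat y_\theta$ turns (2) into NTK regression with ridge $\gamma$. The control parameter is

$$\rho:=nd/m^2=(1+o(1))\,p/m^2 .$$

**Assumption 1.** The activation $\sigma$ is absolutely continuous and not affine, and $\sigma'$ has bounded variation on $\mathbb R$. We put $L=\sup|\sigma'|$.

This covers ReLU, leaky ReLU, tanh, erf, softplus and GELU.

**Assumption 2.** For a fixed integer $k\ge1$ and a fixed $\delta>0$,

$$d^{k+\delta}\le m\le d^{k+1-\delta},\qquad \rho\ge\delta,\qquad n\le d^{1/\delta}.$$

The target $f_*$ is deterministic, may depend arbitrarily on $d$, and is bounded in $L^4$.

Limits are taken as $d\to\infty$ with $\sigma,s,\gamma,\sigma_\varepsilon$ fixed. The symbols $o(1)$ and $O(1)$ are understood in probability.

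### 2.2 What the Tangent Kernel Learns

Let $\mu_l$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. The infinite-width NTK is $\sum_l(1+s^2l)\mu_l^2\,(x\cdot x'/d)^l$. Define

$$\eta=\sum_{l>k}\mu_l^2,\qquad \kappa_0=\sum_{l>k}(1+s^2l)\mu_l^2,\qquad \kappa=\kappa_0+\gamma,\qquad E_0=\nu s^2\eta .$$

The first three are positive, because $\sigma$ is not a polynomial.

Let $V_l$ be the space of spherical harmonics of degree $l$. Let $\mathcal P$ be the sum of those $V_l$ for which $\mu_{l+2i}\ne0$ for some $i\ge0$ with $l+i\le k$. If $\mu_0,\dots,\mu_k$ are nonzero, $\mathcal P$ is the space of polynomials of degree at most $k$. Write $P$ for the orthogonal projection onto $\mathcal P$ and $P^\perp=I-P$. NTK regression learns $Pf_*$, and its asymptotic error is

$$E^{\rm NTK}_{\rm test}:=\|P^\perp f_*\|^2+E_0 .$$

## 3. Two Ways to Fit the Data

This section is heuristic. The network has two ways to fit a component $g\perp\mathcal P$ of the labels.

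It can memorize $g$ by moving every neuron slightly. On such components the regularized kernel matrix acts as $\kappa I$, so this adds $\|g\|^2/\kappa$ to (2). The cost is quadratic in $g$, and test predictions do not benefit.

It can also represent $g$ with a few neurons. To output $c\,\mathrm{ReLU}(\Omega\cdot x)$ with $|\Omega|=1$, one neuron needs $|a||w|=|c|\sqrt{nd}$. This adds about $2|c|\sqrt{nd}/m=2|c|\sqrt\rho$ to (2). The cost is linear in $c$, and the function is learned.

The two costs are comparable when $p\asymp m^2$. Minimizing a quadratic cost plus a linear one gives a lasso, whose residual is a projection onto a convex set.

## 4. Overview of Techniques

### 4.1 An Exact Decomposition

A global minimizer need not lie where the linearization is valid, so we use an expansion that holds everywhere. Put

$$\Delta=\frac{\theta-\theta^0}{\sqrt m},\qquad \Delta_j=(b_j,v_j),\qquad M=\sqrt{\frac md},\qquad u_j=\frac{w_j^0}{\sqrt d},\qquad z_j=u_j\cdot x .$$

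The $j$th preactivation is $z_j+Mv_j\cdot x$, and $\sqrt{m/n}=1/(M\sqrt\rho)$. Define the tangent features and the secants

$$\phi_j=\big(\sigma(z_j),\ a_j^0\sigma'(z_j)\,x/\sqrt d\big),\qquad S_j(v)=\frac{\sigma(z_j+v\cdot x)-\sigma(z_j)}{|v|},$$

with $S_j(0)=0$. Then

$$\hat y_\theta=\nu N_0+J\Delta+G(\Delta)+R(\Delta),\tag{3}$$

where

$$J\Delta=\sqrt{\frac mn}\sum_j\Delta_j\cdot\phi_j,\qquad G(\Delta)=\frac1{\sqrt\rho}\sum_j b_j|v_j|\,S_j(Mv_j),$$

$$R(\Delta)=\frac1{\sqrt n}\sum_ja_j^0\big[\sigma(z_j+Mv_j\cdot x)-\sigma(z_j)-\sigma'(z_j)Mv_j\cdot x\big].$$

We show that $R$ is uniformly negligible for bounded $\Delta$. The term $G$, which couples the motion of the two layers, is of order one.

### 4.2 Averaging Over the Initial Direction

The direction $u_j$ is random, so the target barely depends on it. In correlations with the target, $z_j$ behaves like an independent $Z\sim\mathcal N(0,1)$. This replaces the secants by the deterministic *atoms*

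$$A_{h,c}(x)=\frac{\mathbb E_Z\big[\sigma(Z+h\cdot x+cZ)-\sigma(Z)\big]}{\sqrt{|h|^2+c^2}},\qquad (h,c)\in\mathbb R^{d+1}\setminus\{0\}.\tag{4}$$

They satisfy $\|A_{h,c}\|\le L$. We write $\|r\|_*=\sup_{h,c}|\langle r,A_{h,c}\rangle|$.

### 4.3 A Dual Certificate

From a deterministic function $r$ with $\|r\|_*\le\kappa\sqrt\rho$ we build a Lagrange multiplier for (2). After completing the square, the only nonconvex term is the correlation of $r$ with $G$. The inequality $2|b_j||v_j|\le|\Delta_j|^2$ absorbs this term one neuron at a time, which gives a global lower bound. An explicit network attains the bound, and the remaining squares identify the predictor of every near-minimizer.

## 5. Asymptotic Training and Test Error

All proofs are in the Supplemental Material. Let

$$r_\rho:=\text{the }L^2\text{ projection of }P^\perp f_*\text{ onto }\ \mathcal K_\rho=\{r\perp\mathcal P:\ \|r\|_*\le\kappa\sqrt\rho\}.\tag{5}$$

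This function does not depend on the sample, the initialization or the noise level.

**Theorem 1.** Let Assumptions 1 and 2 hold and let $\gamma\ge0$. With probability tending to one, (2) has a minimizer. Every $\hat\theta$ with $\mathcal C(\hat\theta)\le\min\mathcal C+o(1)$ satisfies

$$\big\|\hat y_{\hat\theta}-(f_*-r_\rho+\nu P^\perp N_0)\big\|=o(1),\tag{6}$$

$$E_{\rm test}=\|r_\rho\|^2+E_0+o(1),\qquad E_{\rm train}=\frac{\gamma^2}{\kappa^2}\big(E_{\rm test}+\sigma_\varepsilon^2\big)+o(1),\tag{7}$$

$$\mathcal C(\hat\theta)=\frac1\kappa\Big(E^{\rm NTK}_{\rm test}+\sigma_\varepsilon^2-\|P^\perp f_*-r_\rho\|^2\Big)+o(1).\tag{8}$$

Moreover, for a constant $\epsilon_0>0$, the set $\mathcal I=\{j:|\hat w_j-w_j^0|>\epsilon_0\sqrt d\}$ has $O(m/d)=o(n)$ elements, and

$$\frac1m\sum_{j\in\mathcal I}|\hat\theta_j-\theta_j^0|^2=\frac2\kappa\langle r_\rho,f_*-r_\rho\rangle+o(1).\tag{9}$$

**Remark 1.** Let $\gamma>0$, let $K$ be the NTK matrix at initialization, and let $\tau_1=\frac1m\operatorname{tr}(K+\gamma I)^{-1}$. By Lemma S3, $K$ equals $\kappa_0I$ up to a matrix of rank $o(m)$ and a matrix of norm $o(1)$, so $\tau_1\to1/\kappa$. Thus (7) gives

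$$E_{\rm test}=(\gamma\tau_1)^{-2}E_{\rm train}-\sigma_\varepsilon^2+o(1).$$

This is the identity that Adlam & Pennington found for kernel regression. It holds with the initial kernel even when that kernel predicts both errors incorrectly.

## 6. Test Error in Limiting Cases

### 6.1 Large Width

**Corollary 1.** Let $\rho_c=\|P^\perp f_*\|_*^2/\kappa^2$. The norm $\|r_\rho\|$ is nondecreasing in $\rho$, and $r_\rho=P^\perp f_*$ exactly when $\rho\ge\rho_c$. For $\rho<\rho_c$, the additional learned component $g_\rho=P^\perp f_*-r_\rho$ satisfies

$$\frac\kappa L\big(\sqrt{\rho_c}-\sqrt\rho\big)\le\|g_\rho\|\le\Big(1-\sqrt{\rho/\rho_c}\Big)\|f_*\| .$$

In that case $E_{\rm test}\le E^{\rm NTK}_{\rm test}-\|g_\rho\|^2+o(1)$, and the main term in (9) is at least $2\sqrt\rho\,\|g_\rho\|/L$.

The NTK therefore describes the minimizer once $n\ge\rho_cm^2/d$. The familiar condition $n\gg m$ does not suffice.

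### 6.2 Small Width

Suppose that $P^\perp f_*$ is a combination of the functions $P^\perp A_{h,c}$ with total absolute weight $B$. Since $0\in\mathcal K_\rho$,

$$\|r_\rho\|^2\le\langle r_\rho,f_*\rangle\le B\kappa\sqrt\rho .$$

For such targets the transition removes the whole term $\|P^\perp f_*\|^2$ as $\rho$ becomes small.

### 6.3 A Teacher Network

**Corollary 2.** Let $\sigma=\mathrm{ReLU}$ and $f_*(x)=\sum_{i\le n_T}c_i\,\mathrm{ReLU}(\Omega_i\cdot x)$, with fixed $n_T$ and $c_i$ and with orthonormal $\Omega_i$. Then

$$E_{\rm test}=\sum_{i\le n_T}\min\Big\{\eta c_i^2,\ \frac{\kappa^2}{\eta}\frac{p}{m^2}\Big\}+E_0+o(1).\tag{10}$$

Teacher neuron $i$ is lost entirely at $p=(\eta c_i/\kappa)^2m^2$. Taking $n_T=c_1=1$ and $s=\gamma=0$ gives (1). For a teacher with $c_i\asymp n_T^{-1/2}$, the thresholds are of order $m^2/n_T$. They disappear in the wide-teacher limit used by Adlam & Pennington.

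## 7. Gradient Flow Under Quadratic Overparameterization

Set $\gamma=0$ and train both layers by

$$\dot\theta=\sum_{i}\big(y_i-\hat y_\theta(x_i)\big)\nabla_\theta\hat y_\theta(x_i),\qquad\theta(0)=\theta^0.\tag{11}$$

At a jump of $\sigma'$, any value between the one-sided limits may be used. Absolutely continuous solutions then exist (Filippov, 1988), and the next result covers all of them.

**Theorem 2.** Let Assumptions 1 and 2 hold. With probability tending to one, (11) converges to an interpolant $\theta^\infty$, and

$$\|\hat y_{\theta^\infty}-Pf_*-\nu P^\perp N_0\|=o(1).$$

If $\hat\theta$ is an interpolant closest to $\theta^0$, then

$$\frac{|\theta^\infty-\theta^0|^2-|\hat\theta-\theta^0|^2}{m}=\frac{\|P^\perp f_*-r_\rho\|^2}{\kappa}+o(1).\tag{12}$$

In particular, the left side tends to zero if and only if $(\rho_c-\rho)_+\to0$.

Below the threshold, the linearization still describes the outcome of training, but it misses an interpolant that is both closer to initialization and more accurate.

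## 8. Conclusion

For networks regularized toward initialization, abundant and superabundant parameterization are distinct phases. The boundary lies at $p=\rho_cm^2$, and the projection (5) gives the predictor on both sides.

Our results concern one hidden layer and spherical inputs. They exclude the critical sample sizes $m\asymp d^k$, including the proportional case $m\asymp d$. They also do not provide an efficient algorithm for finding the condensed solution.

## References

- Adlam, B., Pennington, J. The neural tangent kernel in high dimensions: Triple descent and a multi-scale theory of generalization. ICML, 2020.
- Bach, F. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
- Barron, A. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
- Beckner, W. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere. PNAS, 1992.
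- Boucheron, S., Bousquet, O., Lugosi, G. Theory of classification: A survey of some recent advances. ESAIM: PS, 2005.
- Chernozhukov, V., Hansen, C., Liao, Y. A lava attack on the recovery of sums of dense and sparse signals. Ann. Statist., 2017.
- Chizat, L., Oyallon, E., Bach, F. On lazy training in differentiable programming. NeurIPS, 2019.
- Erba, V., Troiani, E., Zdeborová, L., Krzakala, F. The nuclear route: Sharp asymptotics of ERM in overparameterized quadratic networks. 2025.
- Filippov, A. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
- Ghorbani, B., Mei, S., Misiakiewicz, T., Montanari, A. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.
- Hu, W., Li, Z., Yu, D. Simple and effective regularization methods for training on noisily labeled data with generalization guarantee. ICLR, 2020.
- Jacot, A., Gabriel, F., Hongler, C. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
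- Martin, S., Biroli, G., Bach, F. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483, 2026.
- Mei, S., Misiakiewicz, T., Montanari, A. Generalization error of random feature and kernel methods: Hypercontractivity and kernel matrix concentration. ACHA, 2022.
- Montanari, A., Zhong, Y. The interpolation phase transition in neural networks. Ann. Statist., 2022.
- Neumayer, S., Chizat, L., Unser, M. On the effect of initialization: The scaling path of 2-layer neural networks. JMLR, 2024.
- Neyshabur, B., Tomioka, R., Srebro, N. In search of the real inductive bias. ICLR Workshop, 2015.
- Nichani, E., Bai, Y., Lee, J. Identifying good directions to escape the NTK regime and efficiently learn low-degree plus sparse polynomials. NeurIPS, 2022.
- Oymak, S., Soltanolkotabi, M. Overparameterized nonlinear learning: Gradient descent takes the shortest path? ICML, 2019.
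- Rubin, N., Seroussi, I., Ringel, Z. Grokking as a first order phase transition in two layer networks. ICLR, 2024.
- Rubin, N., Davidovich, O., Ringel, Z. Mitigating the curse of detail: Scaling arguments for feature learning and sample complexity. Preprint, 2025.
- Tropp, J. *An Introduction to Matrix Concentration Inequalities*. Found. Trends Mach. Learn., 2015.
- van der Vaart, A., Wellner, J. *Weak Convergence and Empirical Processes*. Springer, 1996.
- van Meegen, A., Sompolinsky, H. Coding schemes in neural networks learning classification tasks. Nat. Commun., 2025.
- Wei, C., Lee, J., Liu, Q., Ma, T. Regularization matters. NeurIPS, 2019.
- Whittle, G., Vaidhyanathan, P., Ziomek, J., Ares, N., Osborne, M. Canonical regularisation of wide feature-learning neural networks. arXiv:2605.18180, 2026.
- Woodworth, B., et al. Kernel and rich regimes in overparametrized models. COLT, 2020.

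---

# Supplemental Material

## S1. Conventions and standard tools

Constants $C,c>0$ do not depend on $d$. Random inequalities are asserted with probability tending to one. Estimates for *bounded* $\Delta$ are uniform over each ball of fixed radius, and so apply to any random $\Delta$ with $|\Delta|=O(1)$. We write $\hat v=v/|v|$, and $\Delta_I$ for the restriction of $\Delta$ to a set $I$ of neurons. We take $\sigma'$ right-continuous, so $\sigma''$ is a finite signed measure.

Assumption 2 gives $M\to\infty$ and $m/n\le Cd^{-\delta}$. Union bounds give $\max_j|a_j^0|\le\log d$. They also show that $\big||u_j|-1\big|$, $|\hat u_j\cdot\hat u_{j'}|$ and $|x_i\cdot x_{i'}|/d$ are at most $\log d/\sqrt d$ for all $j\ne j'$ and $i\ne i'$.

We use the following published results.

**(T1)** (Tropp, 2015, Chapters 5–7.) Let $Z$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $b$, and let $\Sigma=\mathbb EZ$. Then

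$$\mathbb E\|Z-\Sigma\|_{\rm op}\le C\Big(\sqrt{b\|\Sigma\|_{\rm op}\log 2D}+b\log2D\Big),$$

$$\mathbb P\{\lambda_{\min}(Z)\le\tfrac12\lambda_{\min}(\Sigma)\}\le De^{-\lambda_{\min}(\Sigma)/8b},$$

$$\mathbb E\|Z\|_{\rm op}\le C\big(\|\Sigma\|_{\rm op}+b\log(2\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op})\big).$$

The last bound extends to trace-class operators by compression. When summing over neurons, we first discard those with $|u_j|^2+(a_j^0)^2>\log^2d$. With high probability there are none, and the means change by less than any power of $d$.

**(T2)** (Ghorbani et al., 2021, Proposition 3.) Let $Q_l$ be the Gegenbauer polynomial of the sphere, normalized by $Q_l(1)=1$, and let $\mathbf Q_l=(Q_l(x_i\cdot x_{i'}/d))_{i,i'}$. If $l$ is fixed and $m\le d^{l-\delta}$, then $\mathbb E\|\mathbf Q_l-I\|_{\rm op}\to0$.

**(T3)** (Beckner, 1992.) A polynomial $q$ of degree at most $k$ on the sphere satisfies $\|q\|_{L^4}\le3^{k/2}\|q\|$.

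**(T4)** (van der Vaart & Wellner, 1996, Secs. 2.6 and 2.14; Boucheron et al., 2005, Sec. 5.) A class of functions bounded by one with VC-subgraph dimension $D$ has $L^2$ covering numbers at most $(C/\epsilon)^{CD}$ under every probability measure. For a bounded class with such covering numbers, empirical means converge uniformly at rate $O(\sqrt{D/m})$. For a class of sets of fixed VC dimension, with probability $1-\epsilon$ every set has empirical measure at most twice its probability plus $C\log(m/\epsilon)/m$.

## S2. Simplification of the network

### S2.1 A uniform law of large numbers

Let $\mathcal F$ consist of the functions $1_Hq$, where $H$ is a closed half-space and $q$ is a polynomial of degree at most $k$ with $\|q\|\le1$. Let $\mathcal B$ be the set of probability mixtures of elements of $\mathcal F$. It is convex, symmetric and bounded in $L^4$, and $P\mathcal B\subset\mathcal B$.

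Since $\sigma'(z)=\sigma'(-\infty)+\int1\{z\ge\zeta\}\,\sigma''(d\zeta)$, any function $\sigma'(u\cdot x+c)q(x)$ with $q$ affine lies in $C\|q\|\mathcal B$. By the fundamental theorem of calculus,

$$S_j(v),\ A_{h,c}\in C\mathcal B,\qquad \Delta_j\cdot\phi_j\in C|\Delta_j|\mathcal B,\qquad G(\Delta)\in C|\Delta|^2\mathcal B.\tag{S1}$$

**Lemma S1.** Adjoin to $\mathcal B$ finitely many functions of $(x,\varepsilon)$ that are independent of the training set and have $L^4$ norm $O(1)$. Then $\langle g,g'\rangle_m=\langle g,g'\rangle+o(1)$ uniformly over $g,g'$ in the resulting class.

*Proof.* By bilinearity we may replace $\mathcal B$ by $\mathcal F$. The squares of an orthonormal basis of the polynomials of degree at most $k$ sum to a constant of order $d^k$. Hence (T1) gives $\|q\|_m=(1+o(1))\|q\|$ uniformly in $q$.

Let $q_B$ be $q$ clipped to $[-B,B]$. The functions $1_H$ and $q_B$ form VC-subgraph classes of dimension $O(d^k)=o(m)$. By (T4), the claim holds for the clipped functions for each fixed $B$. For $\|q\|\le1$, (T3) then gives

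$$\|q-q_B\|_m^2\le\|q\|_m^2-\|q_B\|_m^2=\|q\|^2-\|q_B\|^2+o(1)\le C/B^2+o(1).\tag{S2}$$

The same bound holds in the population. For the adjoined functions, the clipping error is controlled by their fourth moments and Markov's inequality. Let $B\to\infty$. ∎

In particular $\|v\cdot x\|_m\le2|v|$ for all $v$. Consequently $G$ is Lipschitz on bounded sets in both norms, with a constant independent of $d$.

### S2.2 The remainder

Given two bounded displacements with first-layer parts $v_j$ and $\bar v_j$, put

$$\chi_j=M\big(|v_j\cdot x|+|\bar v_j\cdot x|\big),\qquad \omega_j=|\sigma''|\big([z_j-\chi_j,z_j+\chi_j]\big).$$

**Lemma S2.** The function $n^{-1/2}\sum_j|a_j^0|\chi_j\omega_j$ is uniformly $o(1)$ in both $\|\cdot\|$ and $\|\cdot\|_m$. In particular, so is $R(\Delta)$.

*Proof.* By Minkowski's inequality and $|a_j^0|\le\log d$, it suffices to bound the norms of $n^{-1/2}\sum_j\chi_j1\{|z_j-\zeta|\le\chi_j\}$ by $d^{-c}$, uniformly in $\zeta$. Put $\tau_j=M(|v_j|+|\bar v_j|)\log d$, so that $\sum\tau_j^2\le CM^2\log^2d$. Then

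$$\chi_j1\{|z_j-\zeta|\le\chi_j\}\le2\tau_j1\{|z_j-\zeta|\le2\tau_j\}+2(\chi_j-\tau_j)_+1\{|z_j-\zeta|\le\chi_j\}.$$

*First term.* Given $\theta^0$, each pair $(z_j,z_{j'})$ with $j\ne j'$ has a bounded density. Apply (T4) to rectangles in the plane and take a union bound over pairs. Under both the population and the empirical measure, the event $\{|z_j-\zeta|\le2\tau_j,\ |z_{j'}-\zeta|\le2\tau_{j'}\}$ then has mass at most $C\tau_j\tau_{j'}+C\log d/m$. The squared norm of the first contribution is therefore at most

$$\frac Cn\Big[\sum\tau_j^2+\Big(\sum\tau_j^2\Big)^2+\frac{\log d}m\Big(\sum\tau_j\Big)^2\Big]\le C\log^4d\,\Big(\frac{M^4}n+\frac{M^2}m\Big)\le\frac{C\log^4d}d .$$

*Second term.* By Cauchy–Schwarz, the square of this contribution is at most $4\pi(x)\sum_j(\chi_j-\tau_j)_+^2$, where $\pi(x)$ is the fraction of $j$ with $|z_j-\zeta|\le\chi_j$. Its population mean is smaller than any power of $d$, because $x$ is subgaussian.

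For the empirical mean, the standard net bound for subgaussian vectors and a union bound over $I\subset[m]$ give

$$\sum_{i\in I}(\hat v\cdot x_i)^2\le C(d+|I|\log m)\qquad\text{for all }I\text{ and all unit }\hat v.$$

For $I=\{i:|\hat v\cdot x_i|>\log d\}$, the left side is at least $|I|\log^2d$. It therefore absorbs the last term and is at most $Cd$. Thus $\sum_j\|(\chi_j-\tau_j)_+\|_m^2\le CM^2d/m=C$.

Given $x_i$, the $z_j$ are independent standard Gaussians, and $\sum_j\chi_j^2\le Cm$. The Dvoretzky–Kiefer–Wolfowitz inequality gives, for all $i$, $\zeta$ and $\epsilon>0$,

$$\pi(x_i)\le\epsilon+\frac{\log d}{\sqrt n}+\frac{Cm}{n\epsilon^2}.$$

Taking $\epsilon=(m/n)^{1/3}$ makes this at most $d^{-c}$. ∎

### S2.3 The linear term

Write $J_\parallel=PJ$ and $J_\perp=P^\perp J$. Let $J_\perp^*$ be the adjoint with respect to $\langle\cdot,\cdot\rangle_m$, so that $(J_\perp^*\alpha)_j=\sqrt{m/n}\,\langle\alpha,P^\perp\phi_j\rangle_m$.

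**Lemma S3.**

(a) On the training set, $\|J_\perp J_\perp^*-\kappa_0I\|_{\rm op}=o(1)$.

(b) In the population, $\sup_{|\Delta|\le1}\|J_\perp\Delta\|=o(1)$.

(c) Every $q\in\mathcal P$ equals $J_\parallel\Delta$ for some $\Delta$ with $|\Delta|\le Cd^{-\delta/2}\|q\|$.

*Proof.* Put $t=x\cdot x'/d$ for independent $x,x'$, and put $k_i=(1+s^2i)\mu_i^2$. The infinite-width kernel is $\sum_ik_it^i=\sum_l\xi_ld_lQ_l(t)$. Here $d_l=\dim V_l$, and $\xi_l=\sum_ik_i\mathbb E[t^iQ_l(t)]$ is the eigenvalue on $V_l$.

By Rodrigues' formula, $\mathbb E[t^iQ_l]$ vanishes unless $i-l$ is even and nonnegative. In that case it is positive, and of order $d^{-(i+l)/2}$ for fixed $i,l$. For $i=l$ it is asymptotic to $1/d_l$. Also $|\mathbb E[t^iQ_l]|\le\mathbb E|t|^{2a}=O(d^{-a})$ whenever $i\ge2a$. Therefore

$$\xi_l\ge cd^{-k}\ \text{ if }V_l\subset\mathcal P,\qquad \sup_{V_l\not\subset\mathcal P}\xi_l\le Cd^{-k-1},\qquad \xi_ld_l\to k_l\ \text{ for fixed }l.\tag{S3}$$

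Since $\sum_l\xi_ld_l=\sum_lk_l$, we also have $\sum_{l>k}\xi_ld_l\to\kappa_0$.

(a) Given the inputs, $J_\perp J_\perp^*$ has mean $\sum_{V_l\not\subset\mathcal P}\xi_ld_l\mathbf Q_l$. A term with $l\le k$ has norm $O(m\xi_l)=o(1)$, by Lemma S1. For $k<l<2k+2$, use (T2). For $l\ge2k+2$, we have $\mathbb E\|\mathbf Q_l-I\|_F^2\le m^2/d_l\to0$ uniformly. So the mean is $\kappa_0I+o(1)$.

Neuron $j$ contributes an independent positive semidefinite matrix of trace

$$\frac mn\|P^\perp\phi_j\|_m^2\le \frac{Cm}n\big(\|\phi_j\|_m^2+\|\phi_j\|^2\big)\le\frac{Cm}n\big(1+|u_j|^2+(a_j^0)^2\big).$$

The first bound in (T1), with $b=Cm\log^2d/n$, proves (a).

(b), (c) On $L^2$, the operator $\frac mn\sum_j\phi_j\otimes\phi_j$ is a sum of independent terms with the same bound $b$. Its mean has eigenvalues $m\xi_l$. Compress it to $\mathcal P^\perp$ and use the third bound in (T1) to get (b). The logarithm there is $O(\log d)$, by (S3). Compress it to $\mathcal P$ and use the second bound to get a smallest eigenvalue of at least $cmd^{-k}$, which gives (c). ∎

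We record two consequences. Write $e(\Delta)=Y-\hat y_\theta$ for the training residual. By (3) and Lemmas S1–S3,

$$|\Delta|+\|e(\Delta)\|_m=O(1)\quad\Longrightarrow\quad\|J_\parallel\Delta\|=O(1).\tag{S4}$$

Call a displacement $\Gamma$ *sparse* if it is bounded and supported on $O(M^2)$ neurons. By (S1) and Cauchy–Schwarz, $J\Gamma$ then lies in a bounded multiple of $\mathcal B$. Lemmas S1 and S3(b) give

$$\|J_\parallel\Gamma\|=O(1),\qquad\|J_\perp\Gamma\|_m=o(1).\tag{S5}$$

### S2.4 The initial function

**Lemma S4.** We have $\|N_0\|_{L^4}=O(1)$ and $\|P^\perp N_0\|^2=s^2\eta+o(1)$. Moreover $\langle P^\perp N_0,g\rangle=o(1)$, both uniformly over $g\in\mathcal B$ and for each deterministic $g$ of bounded norm.

*Proof.* The first claim follows from $\mathbb EN_0(x)^4\le C$. Given the first layer, $P^\perp N_0=J_\perp(a^0/\sqrt m,0)$ is a centered Gaussian element of $L^2$. Its covariance has norm $o(1/m)$, by Lemma S3(b). Its trace is $\frac{s^2}n\sum_j\|P^\perp\sigma(z_j)\|^2$, which tends to $s^2\eta$ by Chebyshev's inequality and (S3) for the second-layer kernel. This proves the second claim and the claim for deterministic $g$.

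By clipping and (T4), $\mathcal F$ has an $\epsilon$-net of size $\exp(C_\epsilon d^k)$. A Gaussian union bound gives $\sup_{g\in\mathcal F}|\langle P^\perp N_0,g\rangle|\le C\epsilon+o(1)$ for every $\epsilon>0$. ∎

## S3. From secants to atoms

For $v\ne0$, write $v=h+c\hat u_j$ with $h\perp u_j$, and put $A_j(v)=A_{h,c}$. Put $A_j(0)=0$.

**Lemma S5.**

(a) $\|P^\perp A_{h,c}\|\le C(|h|^2+c^2)^{1/12}$.

(b) For deterministic $r$ of bounded norm, $\max_j\sup_v|\langle r,S_j(v)-A_j(v)\rangle|=o(1)$.

(c) If $\Delta$ is bounded and $\max_j|\Delta_j|=o(1)$, then

$$\Big\|G(\Delta)-\rho^{-1/2}\sum_jb_j|v_j|A_j(Mv_j)\Big\|=o(1).$$

*Proof.* Suppose that $U$ is Gaussian with standard deviation $\varsigma>0$ and that $\|U'-U\|_{L^2}\le\epsilon\varsigma$. A given $\zeta$ lies between $U$ and $U'$ with probability at most

$$\mathbb P\{|U-\zeta|\le\epsilon^{2/3}\varsigma\}+\mathbb P\{|U'-U|\ge\epsilon^{2/3}\varsigma\}\le C\epsilon^{2/3}.$$

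Minkowski's inequality with respect to $|\sigma''|$ gives

$$\|\sigma'(U')-\sigma'(U)\|_{L^4}\le C\epsilon^{1/6}.\tag{S6}$$

(a) Let $\ell^2=|h|^2+c^2$ and $W=(h\cdot x+cZ)/\ell$. Then $A_{h,c}=\mathbb E_Z\int_0^1\sigma'(Z+\tau\ell W)W\,d\tau$. By (S6) and Hölder's inequality, this is within $C\ell^{1/6}$ of

$$\mathbb E_Z[\sigma'(Z)W]=(\mu_1h\cdot x+\sqrt2\mu_2c)/\ell .$$

The last function belongs to $\mathcal P$, since $k\ge1$.

(b), (c) Realize $x=\sqrt d\,\tilde x/|\tilde x|$ with $\tilde x$ standard Gaussian, and regard functions of $x$ as functions of $\tilde x$. For every vector $v$ we have $\|v\cdot(x-\tilde x)\|\le C|v|/\sqrt d$. We compare

$$S_j(v)=\int_0^1\sigma'\big((u_j+\tau v)\cdot x\big)\,\hat v\cdot x\,d\tau\qquad\text{and}\qquad\tilde S=\int_0^1\sigma'\big((\hat u_j+\tau v)\cdot\tilde x\big)\,\hat v\cdot\tilde x\,d\tau .$$

The arguments of $\sigma'$ differ in $L^2$ by at most $\epsilon_d(1+|\hat u_j+\tau v|)$, where $\epsilon_d=C\log d/\sqrt d$. The set of $\tau\in[0,1]$ with $|\hat u_j+\tau v|<\sqrt{\epsilon_d}$ is empty unless $|v|\ge1/2$, so it has length at most $4\sqrt{\epsilon_d}$. For the other $\tau$, (S6) applies with $\epsilon=2\sqrt{\epsilon_d}$. Hence $\|S_j(v)-\tilde S\|=o(1)$ uniformly in $j$ and $v$.

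Let $\mathbb E_j$ denote averaging over the coordinate $\hat u_j\cdot\tilde x$. Then $\mathbb E_j\tilde S=A_{h,c}(\tilde x)$, which is within $C/\sqrt d$ of $A_{h,c}(x)$. It remains to bound $\langle r,(I-\mathbb E_j)\tilde S\rangle$ for $\|r\|\le1$. We split by Hermite degree at a level $l_0$, noting that $\mathbb E_j$ commutes with this splitting.

For the high degrees, let $\tilde x'$ be a standard Gaussian vector having correlation $1-1/l_0$ with $\tilde x$. Then (S6) gives

$$\|\tilde S_{>l_0}\|^2\le2\sum_l\big(1-(1-1/l_0)^l\big)\|\tilde S_l\|^2=\mathbb E\big(\tilde S(\tilde x)-\tilde S(\tilde x')\big)^2\le Cl_0^{-1/6}.$$

For the low degrees, put $H_r=\mathbb E[\nabla r_{\le l_0}\nabla r_{\le l_0}^\top]$, so that $\operatorname{tr}H_r\le l_0$. The one-dimensional Gaussian Poincaré inequality gives $\|(I-\mathbb E_j)r_{\le l_0}\|^2\le\hat u_j^\top H_r\hat u_j$. Simultaneously for all $j$, $v$ and $\|r\|\le1$, we obtain

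$$|\langle r,S_j(v)-A_j(v)\rangle|\le C(\hat u_j^\top H_r\hat u_j)^{1/2}+Cl_0^{-1/12}+o(1).\tag{S7}$$

If $r$ is deterministic, every coordinate of every $\hat u_j$ in an eigenbasis of $H_r$ is at most $\log d/\sqrt d$ in absolute value. The first term of (S7) is then $o(1)$, and letting $l_0\to\infty$ proves (b).

For (c), put $\pi_j=|b_j||v_j|$, so that $\sum\pi_j=O(1)$ and $\max\pi_j=o(1)$. Then

$$\Big\|\sum_j\pi_j\hat u_j\hat u_j^\top\Big\|_F^2\le\sum_j\pi_j^2+\frac{\log^2d}{d}\Big(\sum_j\pi_j\Big)^2=o(1).$$

Thus $\sum_j\pi_j\hat u_j^\top H_r\hat u_j=o(1)$ uniformly over $\|r\|\le1$. Sum (S7) with weights $\pi_j$, apply Cauchy–Schwarz, take the supremum over $r$, and let $l_0\to\infty$. ∎

## S4. The dual certificate

In this section $r\perp\mathcal P$ is any deterministic function bounded in $L^4$. Define

$$\alpha=\frac{r+\varepsilon-\nu P^\perp N_0}{\kappa},\qquad\Lambda=J_\perp^*\alpha,\qquad V(r)=\frac{\sigma_\varepsilon^2+E_0+2\langle r,f_*\rangle-\|r\|^2}{\kappa}.$$

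The displacement $\Lambda$ will memorize the part of the labels that is not learned. Lemmas S1, S3 and S4 give

$$\langle\alpha,g\rangle_m=\kappa^{-1}\langle r,g\rangle+o(1)\quad\text{uniformly over }g\in\mathcal B,\tag{S8}$$

$$\kappa^2\|\alpha\|_m^2=\|r\|^2+\sigma_\varepsilon^2+E_0+o(1),\qquad 2\langle\alpha,Y-\nu N_0\rangle_m-\kappa\|\alpha\|_m^2=V(r)+o(1),\tag{S9}$$

$$\|J_\perp\Lambda-\kappa_0\alpha\|_m=o(1),\qquad|\Lambda|^2=\kappa_0\|\alpha\|_m^2+o(1).\tag{S10}$$

**Lemma S6.** We have $\max_j|\Lambda_j|=o(1/M)$. Uniformly over bounded $\Delta$ and $\tau\in[0,1]$,

$$2|\langle\alpha,G(\Delta)\rangle_m|\le\sum_j\frac{|\langle r,A_j(Mv_j)\rangle|}{\kappa\sqrt\rho}\,|\Delta_j-\tau\Lambda_j|^2+o(1).\tag{S11}$$

*Proof.* Lemma S5(b) with $v=-u_j$ gives $\langle r,\sigma(z_j)-\mu_0\rangle=o(1)$ uniformly in $j$, and the constant function $\mu_0$ lies in $\mathcal P$. Every unit linear combination of the first-layer coordinates of $\phi_j$ has norm $O(\log d/\sqrt d)$. By (S1) and (S8), $\max_j|\langle\alpha,P^\perp\phi_j\rangle_m|=o(1)$. The first claim follows because $\sqrt{m/n}\le C/M$.

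For $\tau=0$, (S11) follows from (S8), Lemma S5(b) and $2|b_j||v_j|\le|\Delta_j|^2$. We now replace $\Delta_j$ by $\Delta_j-\tau\Lambda_j$ in the squared factor. Fix $\epsilon>0$. At most $CM^2/\epsilon^2$ neurons have $M|v_j|>\epsilon$. The restriction of $\Lambda$ to them has norm $o(1)$, so their contribution changes by $o(1)$. The other neurons contribute at most $C\epsilon^{1/6}$ before and after the replacement, by Lemma S5(a). Let $\epsilon\to0$. ∎

The next lemma shows that the polynomial part of the labels can be fitted at negligible cost.

**Lemma S7.** Let $\Delta=\tau\Lambda+\Gamma$, with $\tau\in[0,1]$ and $\Gamma$ sparse. There is $\Delta'$ with $|\Delta'-\Delta|=o(1)$ such that, in $\|\cdot\|_m$,

$$e(\Delta')=(\kappa-\tau\kappa_0)\alpha+P^\perp\big(f_*-r-G(\Delta)\big)+o(1).$$

The errors are uniform in $\tau$.

*Proof.* Let $\Pi$ project onto $(\ker J_\parallel)^\perp$. This subspace has dimension $O(d^k)$ and depends only on $\theta^0$. Let $(\Theta_a)$ be an orthonormal basis of it, and let $\alpha_B$ be $\alpha$ clipped to $[-B,B]$. Given $\theta^0$, splitting each term into squared mean and variance gives

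$$\mathbb E|\Pi J_\perp^*\alpha_B|^2=\sum_a\mathbb E\langle\alpha_B,J_\perp\Theta_a\rangle_m^2\le\Big(\|\alpha\|^2+\frac{CB^2d^k}m\Big)\sup_{|\Theta|\le1}\|J_\perp\Theta\|^2=o(1).$$

Also $|J_\perp^*(\alpha-\alpha_B)|=O(1/B)$. Hence $|\Pi\Lambda|=o(1)$.

By Lemma S3(c) and (S5), there is $\Delta''$ of norm $o(1)$ with

$$J_\parallel\Delta''=P\big(f_*-\nu N_0-G(\Delta)\big)-J_\parallel\Gamma .$$

Put $\Delta'=\Delta-\tau\Pi\Lambda+\Delta''$, so that $J_\parallel\Delta'=P(f_*-\nu N_0-G(\Delta))$. On the training set we have $J_\perp\Delta'=\tau\kappa_0\alpha+o(1)$, $G(\Delta')=G(\Delta)+o(1)$ and $R(\Delta')=o(1)$. Substitute these into (3). ∎

**Lemma S8.** There is a constant $c_0>0$ with the following property. Whenever $\sum_{j\le n/2}|\Delta_j-\Lambda_j|^2\le c_0^2$, the matrix $F=(\sigma(w_j\cdot x_i/\sqrt d))_{j,i}$ of the displaced network satisfies $F^\top F/n\succeq c_0I$.

*Proof.* Fix a small $\epsilon>0$ and let $I=\{j\le n/2:|a_j^0|\le\epsilon s\}$, so that $|I|\ge\epsilon n/4$. Choose $l>2k+2$ with $\mu_l\ne0$. Given the inputs, each row of the initial matrix $F^0$ has second-moment matrix at least

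$$\mu_l^2\big((x_i\cdot x_{i'}/d)^l\big)_{i,i'}\succeq\tfrac12\mu_l^2I_m,$$

by diagonal dominance. By (T1), the smallest singular value of $F_I^0/\sqrt n$ is at least $c\sqrt\epsilon$.

The first-layer part of $\Lambda_I$ has squared norm $\langle\alpha,K'\alpha\rangle_m$, where $K'$ is the contribution of those coordinates to $J_\perp J_\perp^*$. Since $\mathbb E[(a_j^0)^21\{j\in I\}]\le\epsilon^3s^2$, the argument of Lemma S3(a) gives $\|K'\|_{\rm op}\le\kappa_0\epsilon^3+o(1)$. If $c_0\le\epsilon^{3/2}$, it follows that $\sum_{j\in I}|v_j|^2\le C\epsilon^3$. Therefore

$$\frac1n\|F_I-F_I^0\|_F^2\le\frac{CM^2m}{n}\sum_{j\in I}|v_j|^2\le\frac{C\epsilon^3}\rho .$$

For small $\epsilon$ this is less than $c^2\epsilon/4$. Take $c_0=\min\{\epsilon^{3/2},c^2\epsilon/4\}$. ∎

**Lemma S9.** Suppose that $|\Delta-\Lambda-\Gamma|=o(1)$ with $\Gamma$ sparse, and that $\|e(\Delta)-\gamma\alpha\|_m=o(1)$. Then

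$$\|\hat y_\theta-(f_*-r+\nu P^\perp N_0)\|=o(1).$$

*Proof.* Put $\Phi=f_*-r-\nu PN_0-J_\parallel\Delta-G(\Delta)$. On the training set, (3) gives

$$\Phi=e(\Delta)+J_\perp\Delta+R(\Delta)-\kappa\alpha .$$

Thus $\|\Phi\|_m=o(1)$, by (S5), (S10) and Lemma S2. By (S1) and (S4), $\Phi$ is a fixed function plus an element of a bounded multiple of $\mathcal B$. Lemma S1 gives $\|\Phi\|=o(1)$. Finally,

$$\hat y_\theta=f_*-r+\nu P^\perp N_0-\Phi+J_\perp\Delta+R(\Delta),$$

and the last two terms are $o(1)$ in the population by Lemmas S3(b) and S2. ∎

## S5. Exact asymptotics for the global minimizer

We prove Theorem 1. Put $r=r_\rho$, $g=P^\perp f_*-r$ and $\beta=\langle g,r\rangle/(\kappa\sqrt\rho)$. Then $0\le\beta\sqrt\rho\le C$.

The projection property says that $\langle g,r'\rangle\le\langle g,r\rangle$ for all $r'\in\mathcal K_\rho$. By the bipolar theorem in $\mathcal P^\perp$,

$$g\in\beta\cdot\overline{\rm conv}\{\pm P^\perp A_{h,c}\}.\tag{S12}$$

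When $\beta=0$ this holds because $\mathcal K_\rho$ contains a ball of $\mathcal P^\perp$, which forces $g=0$. In particular $g$ and $r$ are bounded in $L^4$, so Sec. S4 applies.

### S5.1 Upper bound

Fix $\epsilon>0$. Sampling from the convex combination in (S12) (Maurey's argument; see Barron, 1993) gives $O(\epsilon^{-2})$ deterministic atoms with

$$\Big\|g-\sum_i\pi_iP^\perp A_{h_i,c_i}\Big\|\le C\epsilon,\qquad\sum_i|\pi_i|\le\beta .\tag{S13}$$

We may assume that the lengths $\ell_i=(|h_i|^2+c_i^2)^{1/2}$ lie in $[\epsilon^6,C_\epsilon]$. Shorter atoms can be dropped, by Lemma S5(a). For long atoms, let $\sigma_\infty$ be the positively homogeneous function with slopes $\sigma'(\pm\infty)$. Then $|\sigma(z)-\sigma_\infty(z)|\le\epsilon|z|+C_\epsilon$. An atom of sufficiently large length $\ell$ is therefore within $C\epsilon$ of $\mathbb E_Z\sigma_\infty((h\cdot x+cZ)/\ell)$. This function depends only on the direction of $(h,c)$, so long atoms can be shortened.

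Assign to atom $i$ a deterministic set of $\lfloor|\pi_i|\sqrt\rho M^2/\ell_i^2\rfloor$ neurons. We choose these sets disjoint and contained in $\{j>n/2\}$, which is possible because $M^2=o(n)$. On the $i$th set put

$$b_j=\operatorname{sign}(\pi_i)\,\ell_i/M,\qquad v_j=(h_i+c_i\hat u_j)/M .$$

On all other neurons put $\Delta_j=\Lambda_j$. Then $\Delta-\Lambda$ is sparse and $\max_j|\Delta_j|=o(1)$.

Since $h_i\cdot\hat u_j=o(1)$ uniformly, on the $i$th set we have $M|v_j|=\ell_i+o(1)$ and $\|A_j(Mv_j)-A_{h_i,c_i}\|=o(1)$. On the other neurons $M|v_j|=o(1)$, by Lemma S6. Parts (a) and (c) of Lemma S5, with (S13), give

$$\|P^\perp G(\Delta)-g\|\le C\epsilon+o(1),\qquad|\Delta|^2\le|\Lambda|^2+2\beta\sqrt\rho+o(1).$$

The first bound also holds on the training set, by Lemma S1. Lemma S7 with $\tau=1$ now yields $\Delta'=\Delta+o(1)$ with

$$\|e(\Delta')-\gamma\alpha\|_m\le C\epsilon+o(1).$$

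If $\gamma=0$, we remove the remaining residual exactly by changing the second layer, in which the network is linear. By Lemma S8 this requires a displacement of norm at most $C\epsilon/\sqrt{c_0}+o(1)$, where $c_0$ does not depend on $\epsilon$. In particular, the closed set of interpolants is nonempty. Minimizers therefore exist for every $\gamma\ge0$, by coercivity.

Letting $\epsilon\to0$ and using (S9) and (S10), we obtain

$$\min\mathcal C\le\kappa\|\alpha\|_m^2+\frac2\kappa\langle r,f_*-r\rangle+o(1)=V(r)+o(1).\tag{S14}$$

### S5.2 Lower bound

Consider any $\theta$ with $\mathcal C(\theta)=O(1)$, and write $e=e(\Delta)$. If $\gamma=0$, then $e=0$ and the terms with $\gamma^{-1}$ below are omitted. By (S10),

$$|\Delta-\Lambda|^2+\gamma^{-1}\|e-\gamma\alpha\|_m^2=\mathcal C(\theta)-2\langle\alpha,J_\perp\Delta+e\rangle_m+\kappa\|\alpha\|_m^2+o(1).$$

By (3), $J_\perp\Delta+e=Y-\nu N_0-J_\parallel\Delta-G(\Delta)-R(\Delta)$. The term $R(\Delta)$ is negligible by Lemma S2. The term $J_\parallel\Delta$ contributes $o(1)$ by (S4) and (S8), since $r\perp\mathcal P$. With (S9), this gives

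$$\mathcal C(\theta)=V(r)+|\Delta-\Lambda|^2+\gamma^{-1}\|e-\gamma\alpha\|_m^2-2\langle\alpha,G(\Delta)\rangle_m+o(1).$$

Apply (S11) with $\tau=1$. Its coefficients are at most one, because $r\in\mathcal K_\rho$. By Lemma S5(a), there is a constant $\epsilon_0>0$ such that they are at most $1/2$ outside $\mathcal I=\{j:M|v_j|>\epsilon_0\}$. Hence, uniformly in $\theta$,

$$\mathcal C(\theta)\ge V(r)+\tfrac12\big|(\Delta-\Lambda)_{\mathcal I^c}\big|^2+\gamma^{-1}\|e-\gamma\alpha\|_m^2-o(1).\tag{S15}$$

### S5.3 Training and test error

By (S14) and (S15), $\min\mathcal C=V(r)+o(1)$, which is (8). For a near-minimizer, both squares in (S15) are $o(1)$.

The set $\mathcal I$ is the one in the theorem, and it has $O(M^2)$ elements. Lemma S6 gives $|\Lambda_{\mathcal I}|=o(1)$. Thus

$$\Delta=\Lambda+\Delta_{\mathcal I}+o(1),\qquad e=\gamma\alpha+o(1),$$

with $\Delta_{\mathcal I}$ sparse. Lemma S9 gives (6), and Lemma S4 then gives the test error. The training error is $\gamma^2\|\alpha\|_m^2+o(1)$, so (S9) completes (7). Finally,

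$$|\Delta_{\mathcal I}|^2=V(r)-\kappa\|\alpha\|_m^2+o(1)=\frac2\kappa\langle r,f_*-r\rangle+o(1),$$

which is (9). ∎

## S6. Exact asymptotics for gradient flow

We prove Theorem 2. Apply Sec. S4 with $r=P^\perp f_*$ and $\gamma=0$, so that $\kappa=\kappa_0$.

In rescaled variables the flow is $\dot\Delta_t=J_t^*e_t$. Here $e_t=e(\Delta_t)$, and $J_t$ is defined like $J$ but at the current weights. The chain rule holds for almost every $t$, because a preactivation has zero derivative almost everywhere on the set of times it spends at the countably many kinks of $\sigma$. Therefore

$$\frac{d}{dt}\,\frac12\|e_t\|_m^2=-|\dot\Delta_t|^2.\tag{S16}$$

Solutions are thus global. On any fixed interval $[0,T]$, the quantities $\|e_t\|_m$, $|\Delta_t|$ and $\int_0^T|\dot\Delta_t|\,dt$ are $O(1)$.

### S6.1 Bounded times

Put $\tau_t=1-\exp(-\kappa t)$ and $\bar e_t=\kappa(1-\tau_t)\alpha$, so that $\frac d{dt}\tau_t\Lambda=J_\perp^*\bar e_t$. Lemmas S5 and S6 give $\|P^\perp G(\tau_t\Lambda)\|=o(1)$, and Lemma S1 transfers this to the training set. By Lemma S7 there are displacements $\bar\Delta_t=\tau_t\Lambda+o(1)$ with $e(\bar\Delta_t)=\bar e_t+o(1)$.

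Write $D=\Delta_t-\bar\Delta_t$. We claim that, uniformly on $[0,T]$,

$$\big|\langle J_\perp D-(\bar e_t-e_t),\ \alpha\rangle_m\big|\le C|D|^2+o(1),\tag{S17}$$

$$\big\|J_tD-(\bar e_t-e_t)\big\|_m\le C|D|^2+o(1).\tag{S18}$$

For (S17), (3) gives $\bar e_t-e_t=JD+G(\Delta_t)-G(\bar\Delta_t)+o(1)$. The term $J_\parallel D$ contributes $o(1)$, by (S4) and (S8). The two $G$ terms are bounded by (S11) with $\tau=\tau_t$.

For (S18), let $z_j'$ and $\bar z_j$ be the preactivations at $\Delta_t$ and $\bar\Delta_t$, and put

$$\mathcal E_j=\sigma(\bar z_j)-\sigma(z_j')-\sigma'(z_j')(\bar z_j-z_j').$$

In the notation of Lemma S2, $|\mathcal E_j|\le M|(v_j-\bar v_j)\cdot x|\,\omega_j$, for any allowed value of $\sigma'$ at a kink. Up to $o(1)$, the vector in (S18) equals

$$\sqrt{\frac mn}\sum_j(\bar b_j-b_j)\big[\sigma(\bar z_j)-\sigma(z_j')-\mathcal E_j\big]+\frac1{\sqrt n}\sum_ja_j^0\mathcal E_j+\sqrt{\frac mn}\sum_j\bar b_j\mathcal E_j .$$

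The first sum has norm at most $C|D|^2$. The second is $o(1)$, by Lemma S2.

For the third sum, fix $\epsilon>0$. There are $O(M^2/\epsilon^2)$ neurons with $M(|v_j|+|\bar v_j|)>\epsilon$. The restriction of $\bar\Delta_t$ to them has norm $o(1)$, so they contribute $o(1)$.

For any other neuron, $\|\chi_j\|_m\le2\epsilon$. For each $\zeta$, the inequality $|z_j-\zeta|\le\chi_j$ requires either $|z_j-\zeta|\le\sqrt\epsilon$ or $\chi_j>\sqrt\epsilon$. By Lemma S1 and Markov's inequality, this happens on at most a fraction $C\sqrt\epsilon+o(1)$ of the sample. Using (S2) with $B=\epsilon^{-1/8}$ and integrating over $\zeta$, we get

$$\|(\hat v\cdot x)\,\omega_j\|_m\le C\epsilon^{1/8}+o(1)\qquad\text{for all unit }\hat v .$$

These neurons therefore contribute $O(\epsilon^{1/8})+o(1)$. Letting $\epsilon\to0$ proves (S18).

Since $\bar e_t$ is a bounded multiple of $\alpha$, the two claims give

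$$\begin{aligned}\frac12\frac d{dt}|\Delta_t-\tau_t\Lambda|^2&=\langle J_tD,e_t\rangle_m-\langle J_\perp D,\bar e_t\rangle_m+o(1)\big(1+|\dot\Delta_t|\big)\\&\le-\|e_t-\bar e_t\|_m^2+O(1)\,|\Delta_t-\tau_t\Lambda|^2+o(1)\big(1+|\dot\Delta_t|\big).\end{aligned}$$

Grönwall's inequality yields $|\Delta_T-\tau_T\Lambda|=o(1)$ and $\int_0^T\|e_t-\bar e_t\|_m^2\,dt=o(1)$. As $\|e_t\|_m$ is nonincreasing, for each fixed $T\ge1$ we obtain

$$|\Delta_T-\Lambda|+\|e_T\|_m\le C\exp(-\kappa T)+o(1),\tag{S19}$$

with $C$ independent of $T$.

### S6.2 Large times

While $|\Delta_t-\Lambda|\le c_0$, Lemma S8 gives $|\dot\Delta_t|^2\ge c_0\|e_t\|_m^2$. By (S16), the residual then decays exponentially and

$$\frac d{dt}\|e_t\|_m\le-\sqrt{c_0}\,|\dot\Delta_t| .$$

The path travelled inside this ball after time $T$ thus has length at most $\|e_T\|_m/\sqrt{c_0}$. For a large fixed $T$, (S19) shows that the flow never leaves the ball. It converges to an interpolant $\Delta_\infty$ with $|\Delta_\infty-\Lambda|\le C\exp(-\kappa T)+o(1)$. Since $T$ is arbitrary, $\Delta_\infty=\Lambda+o(1)$.

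Lemma S9 with $\Gamma=0$ identifies the predictor. By (S9) and (S10),

$$|\Delta_\infty|^2=\big(E_{\rm test}^{\rm NTK}+\sigma_\varepsilon^2\big)/\kappa+o(1).$$

Subtracting (8) gives (12). The final assertion follows from Corollary 1. ∎

## S7. Limiting cases

**Proof of Corollary 1.** Put $f=P^\perp f_*$. By definition, $f\in\mathcal K_\rho$ exactly when $\rho\ge\rho_c$.

For monotonicity, let $\rho<\rho'$, and put $r=r_\rho$, $r'=r_{\rho'}$ and $\vartheta=\sqrt{\rho/\rho'}$. Since $\vartheta r'\in\mathcal K_\rho$ and $r/\vartheta\in\mathcal K_{\rho'}$,

$$\langle f-r,\vartheta r'-r\rangle\le0,\qquad\langle f-r',r-\vartheta r'\rangle\le0 .$$

Adding these and applying Cauchy–Schwarz gives $(\|r\|-\|r'\|)(\|r\|-\vartheta\|r'\|)\le0$. Hence $\|r\|\le\|r'\|$.

Now let $\rho<\rho_c$ and $g=f-r$. The lower bound on $\|g\|$ follows from $\kappa\sqrt{\rho_c}=\|f\|_*\le\kappa\sqrt\rho+L\|g\|$. The upper bound holds because $\sqrt{\rho/\rho_c}\,f\in\mathcal K_\rho$. The function $\kappa\sqrt\rho\,g/(L\|g\|)$ also lies in $\mathcal K_\rho$, so $\langle g,r\rangle\ge\kappa\sqrt\rho\,\|g\|/L$. This gives the bound on (9) and the inequality $\|r\|^2\le\|f\|^2-\|g\|^2$. ∎

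**Proof of Corollary 2.** Let $\varphi,\psi:\mathbb R\to\mathbb R$ have bounded Lipschitz constants and bounded values at zero, and let $\varphi_l,\psi_l$ be their Hermite coefficients. Uniformly over such functions and over unit vectors $u,u'$,

$$\langle P^\perp\varphi(u\cdot x),\psi(u'\cdot x)\rangle=\sum_{V_l\not\subset\mathcal P}\varphi_l\psi_l\,(u\cdot u')^l+o(1).\tag{S20}$$

Indeed, the density of $u\cdot x$ is at most a constant times the Gaussian density, so truncating both Hermite series at degree $l_0$ costs $O(l_0^{-1/2})$. For polynomials of bounded degree, (S20) follows from the Funk–Hecke formula, the convergence of normalized Gegenbauer polynomials to Hermite polynomials, and $Q_l(t)\to t^l$.

Put $\Psi_i=P^\perp\mathrm{ReLU}(\Omega_i\cdot x)$. By (S20), $\langle\Psi_i,\Psi_{i'}\rangle=\eta\,1\{i=i'\}+o(1)$. Each $\Psi_i$ is the limit of $P^\perp A_{t\Omega_i,0}$ as $t\to\infty$. Hence $|\langle\Psi_i,r_\rho\rangle|\le\lambda$, where $\lambda=\kappa\sqrt\rho$.

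An atom with $h\ne0$ is a function of $\hat h\cdot x$. By homogeneity, its Hermite coefficient of degree $l\ge1$ is

$$\mu_l\,\frac{|h|}{\sqrt{|h|^2+c^2}}\left(\frac{|h|}{\sqrt{|h|^2+(1+c)^2}}\right)^{l-1},$$

which is at most $|\mu_l|$ in absolute value. Atoms with $h=0$ are constant. Since $\sum_i|\hat h\cdot\Omega_i|^l\le1$ for $l\ge2$, (S20) gives, for bounded coefficients $\bar c_i$,

$$\Big\|\sum_i\bar c_i\Psi_i\Big\|_*\le\eta\max_i|\bar c_i|+o(1).$$

Let $\bar c_i$ be $c_i$ clipped to $[-\lambda/\eta,\lambda/\eta]$, and put $\bar r=\sum_i\bar c_i\Psi_i$ and $f=P^\perp f_*$. Then $(1-o(1))\bar r\in\mathcal K_\rho$, so

$$\langle f-r_\rho,\bar r-r_\rho\rangle\le o(1).$$

Whenever $c_i\ne\bar c_i$, we have $\eta\bar c_i=\lambda\operatorname{sign}(c_i-\bar c_i)$. Therefore

$$\langle f-\bar r,r_\rho-\bar r\rangle=\sum_i(c_i-\bar c_i)\big(\langle\Psi_i,r_\rho\rangle-\eta\bar c_i\big)+o(1)\le o(1).$$

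Adding the two inequalities gives $\|r_\rho-\bar r\|^2=o(1)$. Thus $\|r_\rho\|^2=\eta\sum_i\bar c_i^2+o(1)$, and (10) follows from (7). ∎
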